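\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}
\newcommand{\klo}{\underline{k}}
\newcommand{\khi}{\overline{k}}

\begin{document}

\title{A short convergence proof for adaptive observers\\
of biophysical neuronal circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Burghi and Sepulchre
on the local exponential convergence of their adaptive observer for
neuronal models with nonlinearly parameterized internal dynamics. The
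hypotheses are theirs: bounded trajectories, contracting internal
dynamics, saturated nonlinearities, and persistent excitation. We first
bound the Riccati gain by reducing its equation to a linear inequality.
We then subtract the model from the observer and differentiate the
squared error once. This gives the whole theorem, with the original
metric, invariant ball, and rates, and it uses no result from
contraction theory or Riccati theory. Under the same hypotheses, we also
obtain a bound on the asymptotic rate that is up to twice as fast and
cannot be improved in general.
\end{abstract}

\section{Introduction}

The conductances of a living neuron drift under neuromodulation, and the
kinetics of its ion channels are known only approximately. A controller
built on a conductance-based model \cite{hodgkin} therefore has to
identify both while the cell is being recorded. Burghi and Sepulchre
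\cite{burghi} designed an adaptive observer for this task. Their main
result \cite[Theorem 2]{burghi} says that if the internal dynamics
contract and the filtered regressor is persistently exciting, then a
small estimation error stays in a ball of an explicit metric and decays
exponentially, with no high-gain condition.

The proof in \cite{burghi} has two parts. The first bounds the gain
matrices by means of a perturbation lemma for contracting systems
\cite{delvecchio}, the comparison theorem for Riccati equations
\cite{aboukandil}, a bound of Delyon \cite{delyon}, and a lemma of Zhang
and Clavel \cite{clavel}. The second embeds the model and the observer
in a virtual system, computes its generalized Jacobian, finds a
contraction region with two Schur complements, and applies a theorem of
Lohmiller and Slotine \cite{lohmiller}. The later distributed design
\cite{distributed} is also analysed through a virtual system, and only
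for known internal dynamics. We know of no other proof of the theorem.

In this paper, we replace both parts by direct calculations. For the
first, the inverse $R$ of the Riccati gain has an immediate upper bound
$\khi I$. Then $R^2\preceq \khi R$, so the quadratic term in the
equation for $R$ acts at worst as a larger forgetting factor, and one
integration gives the lower bound. For the second, we write the
estimation error as a cascade of two stable filters driven by small
remainders, and complete one square. The only tools are variation of
constants, Young's inequality, and uniform continuity.

Several ingredients come from earlier work. The metric is that of
\cite{burghi}. The change of error variables is the one used for linear
systems in \cite{clavel,zhang}, and goes back to \cite{kreisselmeier}.
A footnote in \cite{burghi} observes that Lyapunov arguments in the
style of \cite{clavel,farza} suffice when the internal dynamics are
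known. Absorbing a nonlinear remainder in a spare part of the decay rate
is standard for the extended Kalman filter \cite{reif}; see
\cite{bonnabel} for its relation to contraction. Our faster rate extends
a classical least squares identity, for which see
\cite[Eq.~(8.108)]{slotineli} and \cite{ortega}. These references
indicate the origin of ideas, and none is needed to check a proof.

The paper is organized as follows. Section~\ref{sec:class} fixes the
model. Section~\ref{sec:main} recalls the observer and states the
theorem with its two lemmas. Section~\ref{sec:further} draws three
further consequences. The complete proof of the theorem is in
Appendices~\ref{pf:gain}--\ref{pf:main}.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm
it induces, and $\|x\|_Q^2:=x^\tr Qx$. Symmetric matrices are ordered by
$\preceq$, and $\col(\cdot)$ stacks its arguments. Inputs are
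measurable, so differential relations hold almost everywhere.

\section{System class}
\label{sec:class}

The model is
\begin{subequations}\label{eq:model}
\begin{align}
\dot v&=\Phi(v,w,u)\theta+a(v,w,u),\\
\dot w&=A(v,\eta)w+b(v,\eta),
\end{align}
\end{subequations}
where $\Phi,a,A,b$ are continuously differentiable. The input $u$ and
the output $v$ are measured, while the internal state $w$ and the
constant parameters $p:=\col(\theta,\eta)$ are to be estimated. In a
neuronal model, $v$ collects the voltages, $w$ the gating variables,
$\theta$ the maximal conductances, and $\eta$ the kinetic parameters.
Throughout, we fix an input and a trajectory $x:=\col(v,w,p)$.

\begin{assum}\label{as:compact}
There are compact sets $U,V,W,\Theta,H$ with $\theta\in\Theta$,
$\eta\in H$, and $(u(t),v(t),w(t))\in U\times V\times W$ for all
$t\ge0$.
\end{assum}

\begin{assum}\label{as:contract}
There are $\lambda_w>0$ and $M_w\succ0$, normalized by $\|M_w\|=1$, such
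that
\[
A(v,\eta)^\tr M_w+M_wA(v,\eta)\preceq-\lambda_wM_w
\qquad\text{for all } v,\eta .
\]
We write $m_w$ for the least eigenvalue of $M_w$.
\end{assum}

\begin{assum}\label{as:sat}
For $(v,u)\in V\times U$ and arbitrary $w,\eta$, the functions
$\Phi,a,A,b$ and their derivatives in $w$ and $\eta$ are uniformly
bounded.
\end{assum}

\begin{rmk}
Assumptions~\ref{as:compact} and \ref{as:contract} follow from
Assumptions 1, 2 and 4 of \cite{burghi}. Assumption~\ref{as:sat} is the
convention adopted in Remarks 1 and 4 there. It is arranged by
saturating the argument $w$ of $\Phi,a$ outside $W$ and the argument
$\eta$ of $A,b$ outside $H$, which leaves the trajectory $x$ unchanged.
\end{rmk}

\section{Estimation under uncertainty}
\label{sec:main}

\subsection{The adaptive observer}

Fix $\alpha>0$, $\beta\ge0$, $\gamma>0$, and bounded smooth maps
$\varsigma_w,\varsigma_\theta$ that equal the identity on $W$ and
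$\Theta$, respectively. The observer of \cite{burghi} has the state
$\hat x=\col(\hat v,\hat w,\hat p)$, with
$\hat p=\col(\hat\theta,\hat\eta)$, and reads
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat v}&=\hat\Phi\hat\theta+a(v,\hat w,u)
 +(\gamma I+\Psi_vP\Psi_v^\tr)(v-\hat v),\\
\dot{\hat w}&=\hat A\hat w+b(v,\hat\eta)+\Psi_wP\Psi_v^\tr(v-\hat v),\\
\dot{\hat p}&=\gamma P\Psi_v^\tr(v-\hat v).
\end{aligned}
\end{equation}
The matrices $\Psi=\col(\Psi_v,\Psi_w)$ and $P$ start from $\Psi(0)=0$
and $P(0)\succ0$, and obey
\begin{subequations}\label{eq:gains}
\begin{align}
\dot\Psi_w&=\hat A\Psi_w+\gamma\,[\,0\;\;\hat G\,],\label{eq:psiw}\\
\dot\Psi_v&=-\gamma\Psi_v+\hat D\Psi_w+\gamma\,[\,\hat\Phi\;\;0\,],
 \label{eq:psiv}\\
\dot P&=\alpha P+\beta I-P\Psi_v^\tr\Psi_vP.\label{eq:P}
\end{align}
\end{subequations}
Here $\hat\Phi:=\Phi(v,\hat w,u)$, $\hat A:=A(v,\hat\eta)$, and
\[
\hat D:=\partial_{\hat w}\big[\Phi(v,\hat w,u)\varsigma_\theta(\hat\theta)
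 +a(v,\hat w,u)\big],\qquad
\hat G:=\partial_{\hat\eta}\big[A(v,\hat\eta)\varsigma_w(\hat w)
 +b(v,\hat\eta)\big].
\]

The excitation hypothesis is Assumption 5 of \cite{burghi}, which we
need only along the solution under study.

\begin{assum}\label{as:pe}
There are $T,\delta>0$ such that
$\int_t^{t+T}\Psi_v^\tr\Psi_v\,d\tau\succeq\delta I$ for all $t\ge0$.
\end{assum}

\begin{lem}\label{lem:gain}
Under Assumptions~\ref{as:compact}--\ref{as:sat}, every maximal solution
of \eqref{eq:obs}--\eqref{eq:gains} is defined for all $t\ge0$, and
$P(t)\succ0$. For a constant $c>0$ independent of the solution, and with
$R:=P^{-1}$,
\[
\|\Psi(t)\|\le c,\qquad
R(t)\preceq\khi I,\qquad \khi:=\|R(0)\|+c^2/\alpha .
\]
If Assumption~\ref{as:pe} also holds, then for all $t\ge0$,
\[
R(t)\succeq\klo I,\qquad
\klo:=e^{-(\alpha+\beta\khi)T}\min\{\delta,\|P(0)\|^{-1}\}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{pf:gain}.
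\end{proof}

\subsection{Error dynamics and convergence}

A tilde denotes an estimation error, so that
$\tilde x=\hat x-x=\col(\tilde v,\tilde w,\tilde p)$. Let
\[
z_v:=\tilde v-\gamma^{-1}\Psi_v\tilde p,\qquad
z_w:=\tilde w-\gamma^{-1}\Psi_w\tilde p ,
\]
and define the finite constant
\[
L:=\sup_{t\ge0,\;y}
\big\|\partial_y[\Phi(v(t),y,u(t))\theta+a(v(t),y,u(t))]\big\| .
\]

\begin{lem}\label{lem:err}
Under Assumptions~\ref{as:compact}--\ref{as:sat},
\begin{equation}\label{eq:z}
\dot z_w=\hat Az_w+\rho_w,\qquad
\dot z_v=-\gamma z_v+Dz_w+\rho_v ,
\end{equation}
where $\|D(t)\|\le L$. The remainder $\rho:=\col(\rho_v,\rho_w)$ is
$o(\|\tilde x\|)$ as $\tilde x\to0$, uniformly in $t$ and in the
solution. If the model has no parameter $\eta$, then $\rho\equiv0$.
\end{lem}
\begin{proof}
See Appendix~\ref{pf:err}.
\end{proof}

For $\varepsilon>0$, the metric of \cite{burghi} is
\begin{equation}\label{eq:M}
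M(t):=S^\tr\,\diag\big(\varepsilon I,\,M_w,\,\varepsilon\gamma^{-1}R\big)\,S,
\qquad
S:=\begin{bmatrix}I&-\Psi/\gamma\\0&I\end{bmatrix},
\end{equation}
and its balls around the estimate are
$\mathcal B(t;\ell):=\{y:\|y-\hat x(t)\|_{M(t)}\le\ell\}$.

\begin{thm}[Burghi and Sepulchre {\cite[Theorem 2]{burghi}}]
\label{thm:main}
Let Assumptions~\ref{as:compact}--\ref{as:pe} hold, with any $\alpha>0$,
$\beta\ge0$, $\gamma>0$. Take any $0<\lambda<\min\{\alpha,\lambda_w,\gamma\}$
and any $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
\varepsilon L^2<(\gamma-\lambda)(\lambda_w-\lambda)m_w .
\end{equation}
Then there are $\mlo,\mhi,r>0$, which depend on the observer solution
only through $P(0)$, $T$ and $\delta$, with the following properties.
\begin{enumerate}
\item[(i)] $\mlo I\preceq M(t)\preceq\mhi I$ for all $t\ge0$.
\item[(ii)] If $x(0)\in\mathcal B(0;r\sqrt{\mlo})$, then for all $t\ge0$
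we have $x(t)\in\mathcal B(t;r\sqrt{\mlo})$ and
\begin{equation}\label{eq:decay}
\|\tilde x(t)\|_{M(t)}^2\le e^{-\lambda t}\|\tilde x(0)\|_{M(0)}^2 .
\end{equation}
In particular,
$\|\tilde x(t)\|\le\sqrt{\mhi/\mlo}\;e^{-\lambda t/2}\|\tilde x(0)\|$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{rmk}
As in \cite{burghi}, $\lambda$ is a contraction rate, that is, the decay
rate of the squared distance. Condition \eqref{eq:eps} covers every
value of $\varepsilon$ allowed in the original proof. The theorem
prescribes no values for $\mlo,\mhi,r$, and ours differ from the
original ones. In particular, our bound $1/\klo$ on $P$ grows
exponentially with $\beta$, so it is weaker for large $\beta$ than the
bound in \cite[Lemma 4]{burghi}, which is affine in $\beta$.
\end{rmk}

\section{Further consequences}
\label{sec:further}

The results of this section are not used in the proof of
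Theorem~\ref{thm:main}.

\subsection{Known internal dynamics}

Without $\eta$, and with $\beta=0$, the observer is the recursive least
squares design of \cite[Theorem 1]{burghi}. That global result follows
from the same calculation.

\begin{cor}\label{cor:global}
Under the hypotheses of Theorem~\ref{thm:main}, if the model has no
parameter $\eta$, then \eqref{eq:decay} holds whatever the initial
error.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:err}, $\rho\equiv0$ in the inequality \eqref{eq:Edot}
of Appendix~\ref{pf:main}.
\end{proof}

\subsection{Excitation along the true trajectory}

Assumption~\ref{as:pe} involves the estimates themselves. For local
convergence, it is enough to check it along the exact solution
$\hat x\equiv x$ of \eqref{eq:obs}. Let $\Psi^\circ$ be the value of
$\Psi$ along that solution.

\begin{cor}\label{cor:nominal}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:pe} by the same
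condition on $\Psi_v^\circ$, and fix $P(0)$. Then there are
$\mlo,\mhi,r>0$ such that (i) and (ii) hold for every solution with
$x(0)\in\mathcal B(0;r\sqrt{\mlo})$.
\end{cor}
\begin{proof}
See Appendix~\ref{pf:nominal}.
\end{proof}

\subsection{Asymptotic rate}

Measuring the parameter error by $R\tilde p$ adds a third stage to the
cascade \eqref{eq:z}. This doubles the contributions of $\alpha$ and
$\gamma$ to the rate.

\begin{prop}\label{prop:rate}
Let Assumptions~\ref{as:compact}--\ref{as:pe} hold, and suppose that
$\tilde x(t)\to0$, as in Theorem~\ref{thm:main}(ii) or
Corollary~\ref{cor:global}. Then, as $t\to\infty$,
\[
\|\tilde x(t)\|^2=O(e^{-\nu t})\qquad\text{for every }\;
\nu<\nu_*:=\min\{2\alpha,\lambda_w,2\gamma\}.
\]
For all $\alpha,\lambda_w,\gamma>0$, there is an example with $\beta=0$
in which this fails for every $\nu>\nu_*$.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:rate}.
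\end{proof}

\section{Concluding remarks}

Under the hypotheses of \cite{burghi}, local convergence of the observer
follows from a linear inequality for the inverse gain and one
differentiation of the squared error. We have treated exact measurements
and constant parameters. The output-error variant and the robustness
analysis of \cite{burghi} are not revisited here.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:gain}}
\label{pf:gain}

We work on the largest interval $[0,t_*)$ on which the solution exists
and $P\succ0$. The matrices $\hat\Phi,\hat A,\hat D,\hat G$ are bounded
independently of the solution, by Assumption~\ref{as:sat}. By
Assumption~\ref{as:contract}, the transition matrix of $\hat A$ from
time $s$ to time $t\ge s$ has norm at most
$m_w^{-1/2}e^{-\lambda_w(t-s)/2}$. Variation of constants in
\eqref{eq:psiw}, and then in \eqref{eq:psiv}, gives $\|\Psi\|\le c$.

In terms of $R$, equation \eqref{eq:P} is
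\begin{equation}\label{eq:R}
\dot R=-\alpha R-\beta R^2+\Psi_v^\tr\Psi_v .
\end{equation}
Thus $\frac{d}{dt}(e^{\alpha t}R)\preceq e^{\alpha t}c^2I$, and
$R\preceq\khi I$. The eigenvalues of $R$ therefore lie in $(0,\khi]$, so
$R^2\preceq\khi R$. With $\kappa:=\alpha+\beta\khi$, equation
\eqref{eq:R} now gives
$\frac{d}{dt}(e^{\kappa t}R)\succeq e^{\kappa t}\Psi_v^\tr\Psi_v$, and
hence
\begin{equation}\label{eq:Rlow}
R(t)\succeq e^{-\kappa t}R(0)
+\int_0^te^{-\kappa(t-\tau)}\Psi_v^\tr\Psi_v\,d\tau .
\end{equation}

If $t_*$ were finite, these bounds would keep $P$ in a compact set of
positive definite matrices. The right side of \eqref{eq:obs} would grow
at most linearly in $\hat x$, and the solution would extend past $t_*$.
So $t_*=\infty$. Finally, $R\succeq\klo I$ follows from the first term
of \eqref{eq:Rlow} when $t\le T$, and from the integral over $[t-T,t]$
when $t\ge T$. \hfill$\square$

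\subsection{Proof of Lemma~\ref{lem:err}}
\label{pf:err}

Let $D$ be the average of $\partial_y[\Phi(v,y,u)\theta+a(v,y,u)]$ over
the segment from $w$ to $\hat w$, so that $\|D\|\le L$. Let $G$ be the
average of $\partial_y[A(v,y)w+b(v,y)]$ over the segment from $\eta$ to
$\hat\eta$. Subtracting \eqref{eq:model} from \eqref{eq:obs}, and using
$\dot{\tilde p}=-\gamma P\Psi_v^\tr\tilde v$, gives
\[
\dot{\tilde w}-\gamma^{-1}\Psi_w\dot{\tilde p}
 =\hat A\tilde w+G\tilde\eta,\qquad
\dot{\tilde v}-\gamma^{-1}\Psi_v\dot{\tilde p}
 =-\gamma\tilde v+D\tilde w+\hat\Phi\tilde\theta .
\]
Now subtract \eqref{eq:psiw} and \eqref{eq:psiv}, each multiplied on the
right by $\tilde p/\gamma$. The result is \eqref{eq:z}, with
\[
\rho_w=(G-\hat G)\tilde\eta,\qquad
\rho_v=\gamma^{-1}(D-\hat D)\Psi_w\tilde p .
\]
The differences $G-\hat G$ and $D-\hat D$ are continuous functions of
$(x,u,\tilde x)$. They vanish at $\tilde x=0$, because
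$\varsigma_w(w)=w$ and $\varsigma_\theta(\theta)=\theta$. As $(x,u)$
stays in a compact set, they tend to zero uniformly as $\tilde x\to0$.
Since $\|\Psi_w\|\le c$, this gives $\rho=o(\|\tilde x\|)$. Without
$\eta$, we have $\rho_w=0$, and \eqref{eq:psiw} gives $\Psi_w\equiv0$,
so $\rho_v=0$ as well. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Both $S$ and $S^{-1}$ have norm at most $1+c/\gamma$, so (i) follows
from \eqref{eq:M} and $\klo I\preceq R\preceq\khi I$.

For (ii), put
\[
E:=\|\tilde x\|_M^2
=\varepsilon\|z_v\|^2+\|z_w\|_{M_w}^2
+\varepsilon\gamma^{-1}\|\tilde p\|_R^2 .
\]
We differentiate the three terms. The first two lines below come from
\eqref{eq:z} and Assumption~\ref{as:contract}. The last comes from
\eqref{eq:R}, on completing the square
$\|\gamma\tilde v-\Psi_v\tilde p\|^2=\gamma^2\|z_v\|^2$:
\begin{align*}
\tfrac{d}{dt}\|z_v\|^2
 &\le-2\gamma\|z_v\|^2+2L\|z_v\|\|z_w\|+2z_v^\tr\rho_v,\\
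\tfrac{d}{dt}\|z_w\|_{M_w}^2
 &\le-\lambda_w\|z_w\|_{M_w}^2+2z_w^\tr M_w\rho_w,\\
\tfrac{d}{dt}\|\tilde p\|_R^2
 &=-\alpha\|\tilde p\|_R^2-\beta\|R\tilde p\|^2
 +\|\Psi_v\tilde p\|^2-2\gamma\tilde v^\tr\Psi_v\tilde p
 \;\le\;-\alpha\|\tilde p\|_R^2+\gamma^2\|z_v\|^2 .
\end{align*}
Choose $\mu$ with $\lambda<\mu<\min\{\alpha,\lambda_w,\gamma\}$ so close
to $\lambda$ that \eqref{eq:eps} still holds with $\mu$ in place of
$\lambda$. By Young's inequality,
\[
2\varepsilon L\|z_v\|\|z_w\|
\le\varepsilon(\gamma-\mu)\|z_v\|^2+(\lambda_w-\mu)\|z_w\|_{M_w}^2 .
\]
Adding the three lines with weights $\varepsilon$, $1$,
$\varepsilon/\gamma$ gives
\begin{equation}\label{eq:Edot}
\dot E\le-\mu E+C\|\tilde x\|\|\rho\|,\qquad
C:=2\max\{\varepsilon,1\}(1+c/\gamma).
\end{equation}
By Lemma~\ref{lem:err}, there is $r>0$ such that
$C\|\rho\|\le(\mu-\lambda)\mlo\|\tilde x\|$ whenever
$\|\tilde x\|\le2r$. Since $\mlo\|\tilde x\|^2\le E$, we have
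$\dot E\le-\lambda E$ at all such times.

Suppose that $E(0)\le r^2\mlo$, so that $\|\tilde x(0)\|\le r$. If
$\|\tilde x\|$ first reached $2r$ at a time $t_1$, then $E$ would be
nonincreasing on $[0,t_1]$, and $4r^2\mlo\le E(t_1)\le r^2\mlo$, which
is absurd. So $\dot E\le-\lambda E$ for all time. This gives both
\eqref{eq:decay} and $E(t)\le r^2\mlo$, which is the invariance of the
ball. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:nominal}}
\label{pf:nominal}

Let $\Psi_v^\circ$ satisfy Assumption~\ref{as:pe} with constants
$(T,2\delta)$, and take $\mlo,\mhi,r$ as above for $(T,\delta)$. The
difference $\Psi-\Psi^\circ$ starts at zero and solves
\eqref{eq:psiw}--\eqref{eq:psiv} with different forcing terms. These
terms are linear, with bounded coefficients, in the deviations of
$\hat\Phi,\hat A,\hat D,\hat G$ from their values at $\hat x=x$. The
deviations tend to zero uniformly with $\tilde x$. After decreasing $r$,
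variation of constants therefore gives
$\|\Psi-\Psi^\circ\|\le\delta/(2cT)$ on any interval $[0,t_1]$ on which
$\|\tilde x\|\le2r$.

On that interval
$\|\Psi_v^\tr\Psi_v-(\Psi_v^\circ)^\tr\Psi_v^\circ\|\le\delta/T$, so the
inequality of Assumption~\ref{as:pe} holds on every window of length $T$
inside it. By \eqref{eq:Rlow}, this suffices for (i) on $[0,t_1]$. Since
(i) holds at $t=0$ in any case, the last paragraph of
Appendix~\ref{pf:main} applies unchanged. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{pf:rate}

Let $q:=R\tilde p$. From \eqref{eq:R} and
$R\dot{\tilde p}=-\gamma\Psi_v^\tr\tilde v$, we obtain the exact
equation
\begin{equation}\label{eq:q}
\dot q=-(\alpha I+\beta R)q-\gamma\Psi_v^\tr z_v .
\end{equation}
For $s>0$, put $F:=\|z_w\|_{M_w}^2+s^2\|z_v\|^2+s^4\|q\|^2$. By
Lemma~\ref{lem:gain}, $F$ lies between two positive multiples of
$\|\tilde x\|^2$. Differentiate $F$ along \eqref{eq:z} and \eqref{eq:q}.
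The diagonal terms contribute at most $-\nu_*F$, and the cross terms at
most
\[
2s^2L\|z_v\|\|z_w\|+2s^4\gamma c\|q\|\|z_v\|
\le s\,(Lm_w^{-1/2}+\gamma c)\,F .
\]
Fix $s$ so small that $s(Lm_w^{-1/2}+\gamma c)<\nu_*-\nu$. Since
$\tilde x\to0$, Lemma~\ref{lem:err} shows that the terms containing
$\rho$ are $o(F)$ as $t\to\infty$. Hence $\dot F\le-\nu F$ for all large
$t$.

For the example, take the scalar equations $\dot v=\theta-v$ and
$\dot w=-\lambda_ww/2$, with no $\eta$ and with $\beta=0$. Then $D=0$,
$\rho=0$, and $\Psi_v=1-e^{-\gamma t}$. All four assumptions hold, and
$\tilde x\to0$ by Corollary~\ref{cor:global}. We have
$z_w(t)=e^{-\lambda_wt/2}z_w(0)$ and $z_v(t)=e^{-\gamma t}z_v(0)$, and
$q(t)=e^{-\alpha t}q(0)$ if $z_v(0)=0$. The three initial values are
arbitrary, and each of $|z_w|,|z_v|,|q|$ is at most a constant times
$\|\tilde x\|$. So for a suitable initial error,
$\|\tilde x(t)\|^2$ is at least a positive multiple of $e^{-\nu_*t}$.
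\hfill$\square$

\end{document}
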